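# Multiply Robust Federated Estimation with Many Sites: Reducing Bias as Well as Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-site studies can transport a treatment effect to a target population while each site keeps its own data and proposes its own working models. Averaging site-specific estimates reduces variance, but it leaves the bias from model selection unchanged. We show that this bias can be reduced as well. Suppose that $K$ sources of size $n$ have $J$ candidate models each, and that either one outcome model anywhere in the network is correct or every source has one correct weighting model. When the confounders are shared and target covariates are plentiful, the minimax error is of order
$$\frac1{\sqrt{nK}}+\frac{\log J}{n\sqrt K},$$
whereas averages of site-specific estimates cannot improve on $(\log J)/n$. A federated estimator attains this rate in logarithmically many rounds. With up to $\exp\{o(\sqrt n)\}$ sites, uniformly valid Wald inference at the pooled rate is possible if and only if $\log J=o(\sqrt n)$, which is the condition for a single site. We also bound the error under covariate mismatch, and show that with site-specific confounders no estimator retains the factor $\sqrt K$.

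## 1 Introduction

Research networks bring together many hospitals, each of which may be too small to support a precise causal analysis. Their patient populations and prescribing practices differ, so each hospital needs its own models, and these must be selected from its own records. The gain from a large network therefore depends on whether *errors of model selection* shrink as sites are added.

Han, Shen and Zubizarreta [7] introduced a multiply robust federated estimator for this setting. Their Theorem 2 bounds the error of a site-specific estimator by
$$n^{-1/2}+\|\hat\pi-\pi\|\,\|\hat m-m\|+\|\hat\zeta-\zeta\|\,\|\hat\tau-\tau\|,$$
where $\pi$ is the propensity score, $m$ the outcome regression, $\zeta$ the density ratio and $\tau$ the regression on the shared covariates. Normality requires both products to be negligible. Their Theorem 3 establishes normality and a variance reduction for an ensemble of a fixed number of these estimators. As the number of sites grows, the standard error falls while the products stay the same.

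We propose an estimator whose *bias falls at the same rate as its standard error*. Each site shortlists the models that it cannot tell apart. The network then adjusts one common outcome regression until the choice among shortlisted models hardly matters. This yields *multiply robust confidence intervals* and a rate that is *minimax optimal even among estimators that pool individual records*.

### 1.1 Related Work and Contributions

Multiply robust estimation goes back to [8], and [7] uses the model-mixing version in [16]. High-dimensional extensions appear in [20]. In the federated setting, adaptive ensembles were developed in [6] and semiparametrically efficient estimators in [15, 19]. To our knowledge, this literature does not determine how the error depends jointly on the numbers of sites and models.

The strongest related rates concern a single sample. Gu, Yin, Cai and Fan [5] and Gu [4] reduce the contribution of a class with stochastic error $\delta$ to $\delta^2$, even when the other nuisance function is misspecified. Hu and Simchi-Levi [10] complete the minimax theory for the partial linear model. In our problem $\delta^2$ is of order $(\log J)/n$ within a site. Pooling the data does not change this bound, because there are then $J^K$ joint candidates and $nK$ observations. We improve it by a factor $\sqrt K$ and prove a matching lower bound. Our estimator does not need to know which kind of model is correct.

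Bias that does not average out also limits the number of machines in distributed estimation [2, 3]. Iterating with a local surrogate overcomes this limit for parameters common to all machines [11]. Our iteration is of that type, but it handles nuisance functions that differ across sites.

Several components come from earlier work. We use approximate balancing [9, 18], adjustment of an outcome regression against candidate weights [12, 17], and minimal editing of a pilot fit [4]. Lemma 3 adapts the forward and backward martingale argument of [1], and the single-site mixture in Appendix A.4 is of the kind used in [10]. The new elements are the treatment of the averaged weighting error, the iteration that removes it, and the multi-site lower bound.

## 2 Preliminaries

Source $k\in\{1,\dots,K\}$ holds $n_k$ independent copies of $(X,A,Y)\sim P_k$, where $A$ is a binary treatment. The target holds $n_T$ independent copies of the shared covariates $V\sim Q$, where $V\subseteq X$. The samples are independent. For a known constant $B\ge4$, we assume
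$$n\le n_k\le Bn,\qquad N=Kn,\qquad n_T\ge N/B.$$
This includes the case of finitely many sites with non-vanishing sample fractions. Target outcomes are used only in Corollary 2. We write $\|\cdot\|$ for the $L^2(Q)$ norm. Constants in $\lesssim$ and $\asymp$ depend only on $B$.

Let $\pi_{a,k}(X)=P_k(A=a\mid X)$ and $m_{a,k}(X)=E_k(Y\mid X,A=a)$. Let $\zeta_k$ be the density of $Q$ relative to the law of $V$ in source $k$. Under the causal assumptions (A1)–(A7) of [7], the target average treatment effect is
$$\Delta_T=Q\tau_1-Q\tau_0,\qquad \tau_a(V)=E_k\{m_{a,k}(X)\mid V\}\ \text{ for every }k. \tag{1}$$
We assume (1) throughout. Each arm is treated separately, and we usually omit the index $a$.

Each source forms an indicator $D$ and a response $U$.

- *Without covariate mismatch* ($X=V$), it takes $D=1\{A=a\}$ and $U=Y$.
- *With covariate mismatch*, it takes $D=1$ and $U=\hat m_k+1\{A=a\}(Y-\hat m_k)/\hat\pi_k$. The functions $\hat\pi_k,\hat m_k$ are fitted on separate data, on which we condition.

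Define the weight $r_k=\zeta_k/P_k(D=1\mid V)$ and the response bias $b_k=E_k(U\mid V,D=1)-\tau$. For every bounded $g(V)$,
$$P_k[Dg]=Q[g/r_k],\qquad P_k[DgU]=Q[g(\tau+b_k)/r_k]. \tag{2}$$
Without mismatch, $b_k=0$. With mismatch, $b_k=E_k\{(\pi_k/\hat\pi_k-1)(m_k-\hat m_k)\mid V\}$, which vanishes when the treatment probabilities are known.

Let $\mathcal R_k$ be the union of the candidate models for $r_k$. Let $\mathcal T$ be the union, over all sites, of the candidate models for $\tau$. These classes are compact in the supremum norm. Their misspecification is measured by
$$\varepsilon_k=\min_{r\in\mathcal R_k}\|r-r_k\|,\qquad \varepsilon_r=\frac1K\sum_k\varepsilon_k,\qquad \varepsilon_\tau=\min_{f\in\mathcal T}\|f-\tau\|.$$
We also put $\gamma=K^{-1}\sum_kQ|b_k|$. With $\mathcal N_\infty$ denoting supremum-norm covering numbers, let
$$\mathcal J(\sigma,\mathcal F)=\int_0^\sigma\{1+\log\mathcal N_\infty(s,\mathcal F)\}^{1/2}\,ds.$$

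The estimator uses a training fraction $\lambda\le1/6$, a complexity bound $H\ge\log N$, and two radii
$$\alpha=\sqrt{H/(\lambda n)},\qquad \alpha/\sqrt K\le\beta\le\alpha .$$
We impose the following conditions in both arms.

**(R1)** (Boundedness and overlap): $|Y|,|U|\le B$; $\pi_k,\hat\pi_k\in[1/B,1]$; and $\operatorname{Var}(Y\mid X,A)\ge1/B$. The weight $r_k$ and all members of $\mathcal R_k$ take values in $[1/B,B]$. Members of $\mathcal T$ take values in $[-B,B]$.

**(R2)** (Complexity): $\mathcal J(\alpha,\mathcal R_k)\le\alpha\sqrt H$, $\mathcal J(\beta,\mathcal T)\le\beta\sqrt H$ and $\|b_k\|\le\beta$ for all $k$. In addition, $\alpha\le c_0$ for a small constant $c_0=c_0(B)$.

For lists of $J$ functions per site, one can take $H\asymp\log(JN)$. For $J$ models per site that are uniformly Lipschitz in a bounded $p$-dimensional parameter, $H$ is of order $\log J+p\log N$. Allowing each $\mathcal R_k$ to contain a Hölder ball of smoothness $s>q/2$ on $[0,1]^q$ adds a term of order $n^{q/(2s+q)}=o(\sqrt n)$.

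The *multiply robust model* $\mathcal M$ consists of the laws without mismatch that satisfy (1), (R1) and, in each arm,
$$\tau\in\mathcal T\qquad\text{or}\qquad r_k\in\mathcal R_k\ \text{ for all }k.$$
The other nuisance functions are arbitrary subject to (R1). In particular, one correct outcome model at one site protects the whole network.

## 3 Site-specific Estimators

Every site sets aside three training folds. These have size $\lambda n$ at a source and $\lambda n_T$ at the target, taken to be even integers. Fold averages are written $P_k^{(j)}$ and $Q^{(j)}$. The remaining observations form the evaluation sample.

We fix ensemble weights $\eta_k(V)\in[0,B]$ with $K^{-1}\sum_k\eta_k\equiv1$. They may be constants or functions fitted on separate data. The constants $\kappa_1$ and $\kappa_2$ below are chosen sufficiently large, in that order, depending only on $B$.

### 3.1 Selecting and Shortlisting Models

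The first fold gives the pilot fits
$$\hat r_k\in\arg\min_{r\in\mathcal R_k}\big\{P_k^{(1)}[Dr^2]-2Q^{(1)}r\big\},\qquad \hat\tau\in\arg\min_{f\in\mathcal T}\frac1K\sum_kP_k^{(1)}[D(U-f)^2].$$
The target then forms the shortlists
$$\hat{\mathcal R}_k=\{r\in\mathcal R_k:Q^{(2)}(r-\hat r_k)^2\le\kappa_1\alpha^2\},\qquad \hat{\mathcal T}=\{f\in\mathcal T:Q^{(2)}(f-\hat\tau)^2\le\kappa_1\beta^2\}.$$

### 3.2 Out-of-sample Projection

We need to impose moment constraints on a function that will be evaluated at new observations. The inputs are a pilot $\hat f$ with values in a closed interval $I\subseteq[-B,B]$, a family $\mathcal G$ of bounded tests, levels $c(g)$, a tolerance $s$, and observations $(V_i,D_i)_{i\le2h}$.

For $h<t\le2h$, let $z^t$ be the Euclidean projection of $(\hat f(V_i))_{i\le t}$ onto the closed convex set
$$\Big\{z\in I^t:\ \Big|\frac1t\sum_{i\le t}D_ig(V_i)z_i-c(g)\Big|\le s\ \text{ for all }g\in\mathcal G\Big\}. \tag{3}$$
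If this set is empty, the vector is left unchanged. Let $e_t(v)$ be the last coordinate of $z^t$ when $(V_t,D_t)$ is replaced by $(v,1)$. The *projection of $\hat f$* is the function
$$\tilde f=\frac1h\sum_{t=h+1}^{2h}e_t.$$

### 3.3 Balancing the Weights

Write $[g]$ for $g$ clipped to $[-\beta/\alpha,\beta/\alpha]$. On its second fold, source $k$ projects $\hat r_k$ with
$$I=[1/B,B],\qquad \mathcal G_k=\{\eta_k\cdot[f-\hat\tau]:f\in\hat{\mathcal T}\},\qquad c(g)=Q^{(2)}g,\qquad s=\kappa_2\alpha\beta.$$
The result $\tilde r_k$ stays at the source. This step protects against incorrect weighting models.

## 4 Federated Global Estimator

It remains to protect against incorrect outcome models. Put $w=K^{-1}\sum_k\eta_k\hat r_k/r_k$. When $b_k=0$, an ensemble that uses the pilot weights and a regression $f$ has bias $Q[(w-1)(\tau-f)]$. If the weighting models are correct, then with high probability $w-1$ belongs to the known class
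$$\mathcal U=\Big\{\frac1K\sum_k\eta_k\Big(\frac{\hat r_k}{r'_k}-1\Big):r'_k\in\hat{\mathcal R}_k\Big\}.$$
This class can have $J^K$ members. However, it is an average of $K$ small classes, so its Rademacher complexity is at most their average complexity. All $N$ source observations can therefore be used to make $\tau-f$ nearly orthogonal to it.

The sources measure residuals under $wQ$ rather than $Q$, and $w$ is unknown. We remove this discrepancy by iteration. Define
$$\rho=1-B^{-4},\quad L=\lceil B^4\log(1/\beta)\rceil,\quad \psi_d(u)=u\{1-B^{-2}(1+u)\}^d,\quad s_d=(d+1)^3\rho^d\alpha\beta.$$
Each site cuts its third fold, of size $m$ say, into disjoint batches of size $4\lceil m/\{16(d+1)^2\}\rceil$ for $0\le d<L$. They fit because $L\lesssim\log N\le c_0^2\lambda n$.

Set $f_L=\hat\tau$. For $d=L-1,\dots,0$, perform the following steps.

1. The target sends $f_{d+1}$. For $g\in\psi_d(\mathcal U)$, source $k$ reports the average of $D\eta_k\hat r_kg\,(U-f_{d+1})$ over batch $d$. Let $S_d(g)$ be the mean of the $K$ reports.
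2. The target averages $gf_{d+1}$ over half of its batch $d$ and adds $B^{-2}S_d(g)$. Call the result $c_d(g)$.
3. On the other half, with all $D_i=1$, the target projects $\hat\tau$ using $I=[-B,B]$, tests $\psi_d(\mathcal U)$, levels $c_d$ and tolerance $\kappa_2s_d$. The result is $f_d$.

For arm $a$, put $\tilde\tau_a=f_0$ and $\varphi_{a,k}=D\eta_k\tilde r_k(U-\tilde\tau_a)$. With $Q^e$ and $P_k^e$ denoting evaluation-sample averages, the global estimator is
$$\hat\Delta_G=Q^e(\tilde\tau_1-\tilde\tau_0)+\frac1K\sum_kP^e_k(\varphi_{1,k}-\varphi_{0,k}). \tag{4}$$
Let $\hat s^2$ be the sum of the usual unbiased variance estimates of these $K+1$ terms.

## 5 Theoretical Guarantees

Throughout, $n$ exceeds a constant depending on $B$. Proofs are in the Appendix.

### 5.1 Site-specific Estimators

Improving the site-specific estimators cannot by itself make their average benefit fully from a large network.

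**Theorem 1.** *Let $N^3\le J\le e^n$. There are classes $\mathcal R_k,\mathcal T$ with at most $J$ members each that have the following property. Let $\hat\Delta_k\in[-2B,2B]$ be any estimator based on source $k$ and the target covariates. Let $(v_k)$ be convex weights depending at most on the target covariates. Then*
$$\sup_{\mathcal M}E\Big|\sum_kv_k\hat\Delta_k-\Delta_T\Big|\gtrsim\frac{\log J}n.$$

Such an ensemble can be root-$N$ consistent only if $K\lesssim n/(\log J)^2$.

### 5.2 Federated Global Estimator

**Theorem 2.** *Assume (1), (R1) and (R2), and let*
$$\mathrm{Rem}=\alpha\beta+\sum_{a=0}^1(\varepsilon_r\varepsilon_\tau+\gamma).$$

*(a) The conditional mean $\bar\Delta_G$ of (4), given the training data, satisfies $E|\bar\Delta_G-\Delta_T|\lesssim\mathrm{Rem}$. Consequently,*
$$E|\hat\Delta_G-\Delta_T|\lesssim N^{-1/2}+\mathrm{Rem}.$$

*(b) We have $E\hat s^2\asymp1/N$ and*
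$$\sup_x\big|P\{(\hat\Delta_G-\Delta_T)/\hat s\le x\}-\Phi(x)\big|\lesssim N^{-1/3}+\sqrt N\,\mathrm{Rem}.$$

*(c) Suppose that $\sqrt N\,\mathrm{Rem}$, $\lambda$, $\varepsilon_r$ and $\varepsilon_\tau$ all tend to zero. Then $\hat\Delta_G$ differs by $o_p(N^{-1/2})$ from the oracle version of (4) that uses the true $r_k$ and $\tau$ and the full samples.*

By Cauchy–Schwarz, $Q|b_k|\lesssim\|\hat\pi_k-\pi_k\|_{P_k}\|\hat m_k-m_k\|_{P_k}$, and $\|b_k\|^2\lesssim Q|b_k|$. Taking $K=1$ and letting each class consist of one previously fitted function therefore recovers the bound in [7, Theorem 2]. The gain comes from supplying the candidate models themselves.

**Corollary 1.** *Take $\beta=\alpha/\sqrt K$ and assume (R2). On $\mathcal M$,*
$$\mathrm{Rem}=\frac{H}{\lambda n\sqrt K}.$$
*If $H=o(\lambda\sqrt n)$, then Wald intervals based on $(\hat\Delta_G,\hat s)$ have asymptotically exact coverage uniformly over $\mathcal M$. The same holds under mismatch when the treatment probabilities are known.*

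No product-rate condition is needed. For finite lists and fixed $\lambda$, the requirement is $\log(JK)=o(\sqrt n)$. Each site's weights may thus be learned much more slowly than $N^{-1/4}$ while every outcome model is wrong.

The variance comparison in [7, Theorem 3] also extends to this regime.

**Corollary 2.** *In Theorem 2, suppose that $\sqrt N\,\mathrm{Rem}\to0$ and $n_T\le BN$. Suppose that the target also observes $(A,Y)$, subject to the bounds in (R1). Let $\hat\Delta_T$ be an augmented inverse probability weighted estimator on its evaluation sample, with uniformly bounded weights and regressions fitted on the training data, and with conditional bias $o_p(N^{-1/2})$.*

*Then the affine combination of $\hat\Delta_T$ and $\hat\Delta_G$ with the smallest estimated variance is asymptotically standard normal after centering at $\Delta_T$ and studentizing. Its asymptotic variance is no larger than that of either estimator. It is smaller than that of $\hat\Delta_T$ by a fixed fraction if $\varepsilon_\tau\to0$ and the target's outcome fits are $L^2$-consistent.*

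### 5.3 Optimality

A *root-$N$ Wald procedure* is a pair $(\hat\Delta,\hat s)$ such that, uniformly over $\mathcal M$, $E(N\hat s^2)$ is bounded and $(\hat\Delta-\Delta_T)/\hat s$ converges in distribution to $\mathcal N(0,1)$. In the next theorem, estimators may use all individual source records and all target covariates.

**Theorem 3.** *(a) Let $\log K\le\sqrt n$ and $\log J\le c_1n$, where $c_1=c_1(B)$ is small. Then*
$$\sup_{|\mathcal R_k|,|\mathcal T|\le J}\ \inf_{\hat\Delta}\ \sup_{\mathcal M}E|\hat\Delta-\Delta_T|\ \asymp\ \frac1{\sqrt{nK}}+\frac{\log J}{n\sqrt K}.$$
*The estimator (4) attains this rate. The lower bound holds even if $Q$ is known.*

*(b) Let $n\to\infty$ with $\log K=o(\sqrt n)$. A root-$N$ Wald procedure exists for every sequence of classes with at most $J$ members if and only if $\log J=o(\sqrt n)$.*

*(c) Allow covariate mismatch, and let $N^3\le J\le e^n$. There are lists of at most $J$ candidates for each of $\pi_k,m_k,\zeta_k,\tau$ for which every estimator has worst-case mean absolute error $\gtrsim(\log J)/n$. This holds even among laws for which every list contains the truth.*

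Part (c) explains why the term $\gamma$ in Theorem 2 does not shrink with $K$. Other sites can correct a weighting error only if their outcomes are informative about the covariates involved.

## 6 Conclusion

A shared outcome regression allows a network to reduce the bias from site-level model selection by a factor $\sqrt K$. This factor is optimal. The number of models that a site can consider is then governed by its own sample size, although inference takes place at the pooled rate.

The result has costs and limits. The protocol takes $O(\log N)$ rounds, compared with one in [7]. Sources disclose only averages and a selected model, but there can be many averages, and the functions sent by the target depend on its training covariates. We claim neither formal privacy nor computational efficiency, and we report no simulations. We assume bounded outcomes, strong overlap and transportable sources. The optimal rate when $n_T\ll N$, and the least number of rounds needed, are not determined here.

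# APPENDIX

## A Proofs

By (R1), the $L^2$ norms of functions of $V$ are equivalent across all sites. Also $\alpha\beta\ge\beta^2\ge1/N$. All fitted functions are bounded, so events of probability $O(N^{-8})$ contribute negligibly to the bounds below.

### A.1 Auxiliary Lemmas

**Lemma 1.** *Let $Z_1,\dots,Z_m$ be independent. Suppose every $g$ in a separable class $\mathcal G$ satisfies $|g|\le b$ and $m^{-1}\sum_iEg(Z_i)^2\le\sigma^2$. With independent random signs $\epsilon_i$, put*
$$\operatorname{Rad}(\mathcal G)=E\sup_g\Big|\frac1m\sum_i\epsilon_ig(Z_i)\Big|,\qquad \Gamma=\sigma\sqrt{H/m}+bH/m.$$

*(i) If $\mathcal J(\sigma,\mathcal G)\lesssim\sigma\sqrt H$, then $\operatorname{Rad}(\mathcal G)\lesssim\Gamma$.*

*(ii) If $\operatorname{Rad}(\mathcal G)\lesssim\Gamma$, then $\sup_g|m^{-1}\sum_i\{g(Z_i)-Eg(Z_i)\}|\lesssim\Gamma$ with probability at least $1-N^{-10}$.*

*Proof.* In (i), $\mathcal G$ contains a supremum-norm $\sigma$-net of log-cardinality $O(H)$. Bernstein's maximal inequality bounds the expected maximum over this net by $C\Gamma$. The process is sub-Gaussian for the metric $\|\cdot\|_\infty/\sqrt m$. Dudley's chaining bound, started at scale $\sigma$, therefore bounds the remainder by $C\mathcal J(\sigma,\mathcal G)/\sqrt m$.

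For (ii), let $S$ be the supremum. Talagrand's inequality for independent summands [13] gives $S\le2ES+C(\sigma\sqrt{x/m}+bx/m)$ with probability at least $1-e^{-x}$. Use $ES\le2\operatorname{Rad}(\mathcal G)$ and $x=10\log N\le10H$. ∎

The ratio $\mathcal J(\sigma,\mathcal F)/\sigma$ is nonincreasing. Hence (R2) gives the entropy hypothesis at every $\sigma\ge\alpha$ for subsets of $\mathcal R_k$, and at every $\sigma\ge\beta$ for subsets of $\mathcal T$. Pointwise $C$-Lipschitz transformations preserve it.

Let $r_k^\circ\in\mathcal R_k$ and $\tau^\circ\in\mathcal T$ attain $\varepsilon_k$ and $\varepsilon_\tau$.

**Lemma 2.** *With probability $1-O(N^{-8})$, the following hold for all $k$.*

*(i) $\|\hat r_k-r_k\|\lesssim\varepsilon_k+\alpha$ and $\|\hat\tau-\tau\|\lesssim\varepsilon_\tau+\beta$.*

*(ii) The shortlist $\hat{\mathcal R}_k$ lies within distance $C\alpha$ of $\hat r_k$, and contains $r_k^\circ$ if $\varepsilon_k\le\alpha$. The shortlist $\hat{\mathcal T}$ lies within distance $C\beta$ of $\hat\tau$, and contains $\tau^\circ$ if $\varepsilon_\tau\le\beta$.*

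*(iii) $\sup_{g\in\mathcal G_k}|Q^{(2)}g-Qg|\lesssim\alpha\beta$.*

*Proof.* We apply Lemma 1 at $O(\log N)$ dyadic radii and take a union bound over radii and sites.

By (2), the population loss of $r$ is a constant plus $Q[(r-r_k)^2/r_k]$. Uniformly in $r$, the empirical loss difference between $r$ and $r_k^\circ$ is within $C\alpha(\alpha+\|r-r_k^\circ\|)$ of its mean. Thus
$$\|\hat r_k-r_k\|^2\lesssim\varepsilon_k^2+\alpha(\alpha+\varepsilon_k+\|\hat r_k-r_k\|).$$
The population loss of $f$ is a constant plus $K^{-1}\sum_kQ[(f-\tau-b_k)^2/r_k]$. Its empirical version uses $\lambda N$ observations. Since $H/(\lambda N)\le\beta^2$ and $\|b_k\|\le\beta$,
$$\|\hat\tau-\tau\|^2\lesssim\varepsilon_\tau^2+\beta(\beta+\varepsilon_\tau+\|\hat\tau-\tau\|).$$
These inequalities prove (i).

Now condition on the first folds. Uniformly over $g\in\mathcal R_k-\hat r_k$, we have $|Q^{(2)}g^2-\|g\|^2|\lesssim\alpha(\alpha+\|g\|)$. Therefore $\alpha+(Q^{(2)}g^2)^{1/2}\asymp\alpha+\|g\|$. The same holds for $\mathcal T-\hat\tau$ with $\beta$ in place of $\alpha$. Together with (i), this proves (ii) for large $\kappa_1$.

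For (iii), apply Lemma 1 to the functions $\eta_k\cdot[f-\hat\tau]$ with $f\in\mathcal T$ and $\|f-\hat\tau\|\le C\beta$. Here $\sigma\asymp\beta$, $b\lesssim\beta/\alpha$ and $H/m\lesssim\alpha^2$, so $\Gamma\lesssim\alpha\beta$. ∎

**Lemma 3.** *In Section 3.2, let the observations be i.i.d. from $P$ and let the other inputs be fixed. Write $\|f\|_D^2=P[Df^2]$. Suppose that an $I$-valued function $f^\circ$ is admissible, meaning that for each $t$ the vector $(f^\circ(V_i))_{i\le t}$ belongs to (3) with probability at least $1-\delta$. Then*
$$E\|\tilde f-\hat f\|_D^2\le\|f^\circ-\hat f\|_D^2+4B^2\delta, \tag{5}$$
*and, for each $g\in\mathcal G$,*
$$E|P[Dg\tilde f]-c(g)|\le s+2B\|g\|_D/\sqrt h+\delta\{B\|g\|_\infty+|c(g)|\}. \tag{6}$$

*Proof.* The vector $z^t$ is equivariant under permutations of the first $t$ observations. The function $e_t$ depends only on the first $t-1$ observations, and $D_te_t(V_t)=D_tz_t^t$. By exchangeability,
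$$E\|e_t-\hat f\|_D^2=E\,\frac1t\sum_{i\le t}D_i\{z_i^t-\hat f(V_i)\}^2.$$
Whenever $f^\circ$ is feasible, so is the vector with coordinates $D_if^\circ(V_i)+(1-D_i)\hat f(V_i)$. The projection is at least as close to the pilot as this vector. This proves (5) for each $e_t$, and Jensen's inequality proves it for $\tilde f$.

For (6), put
$$\xi_t=D_tg(V_t)z_t^t,\qquad \bar\xi_t=\frac1t\sum_{i\le t}D_ig(V_i)z_i^t.$$
The variables $\xi_t-P[Dge_t]$ are martingale differences. The variables $\xi_t-\bar\xi_t$ are also pairwise orthogonal. Indeed, $\bar\xi_t$ is the average of $\xi_t$ over permutations of the first $t$ observations, and these permutations leave $\xi_{t'}-\bar\xi_{t'}$ unchanged when $t'>t$.

Each difference subtracts a conditional expectation from $\xi_t$, so its second moment is at most $E\xi_t^2\le B^2\|g\|_D^2$. Hence
$$E\Big|P[Dg\tilde f]-\frac1h\sum_{t=h+1}^{2h}\bar\xi_t\Big|\le2B\|g\|_D/\sqrt h.$$
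Finally, $|\bar\xi_t-c(g)|\le s$ whenever (3) is nonempty. ∎

### A.2 Proof of Theorem 2

Fix an arm. Until part (b), we condition on the first folds and the target's second fold, and work on the event of Lemma 2. Admissibility always refers to $\delta=N^{-10}$.

**Step 1: the site-specific weights.** Let $r$ be a fixed function with values in $[1/B,B]$. As in Lemma 2(iii), the average of $Dgr$ over $t\ge\lambda n/2$ source observations is within $C\alpha\beta$ of $Q[gr/r_k]$, uniformly over $\mathcal G_k$, with probability at least $1-N^{-10}$.

Thus $r_k$ is admissible for large $\kappa_2$. If $\varepsilon_k\le\alpha$, then $\hat r_k$ is also admissible, because $|Q[g(\hat r_k/r_k-1)]|\lesssim\beta\alpha$. Apply Lemma 3 with $f^\circ=\hat r_k$ when $\varepsilon_k\le\alpha$, and with $f^\circ=r_k$ otherwise. This gives
$$E\|\tilde r_k-\hat r_k\|^2\lesssim\varepsilon_k^2+N^{-10},\qquad E|Q[g(\tilde r_k/r_k-1)]|\lesssim\alpha\beta\quad(g\in\mathcal G_k). \tag{7}$$
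Put $\tilde w=K^{-1}\sum_k\eta_k\tilde r_k/r_k$. By Minkowski's inequality and Lemma 2,
$$(E\|\tilde w-w\|^2)^{1/2}\lesssim\varepsilon_r+N^{-5},\qquad \|w-1\|\lesssim\varepsilon_r+\alpha. \tag{8}$$

**Step 2: the averaged class.** Every $u\in\mathcal U$ satisfies $\|u\|\lesssim\alpha$ and $1+u\in[B^{-2},B^2]$. On this range, $|\psi_d(u)|\le\rho^d|u|$, and $\psi_d$ has Lipschitz constant at most $C(d+1)\rho^d$.

Each average in round $d$, whether pooled over sources or taken at the target, uses $m\gtrsim\lambda N/(d+1)^2$ independent observations. Thus $H/m\lesssim(d+1)^2\beta^2$. On these observations, the triangle inequality and Lemma 1(i) give
$$\operatorname{Rad}(\mathcal U)\le\frac1K\sum_k\operatorname{Rad}\big\{\eta_k(\hat r_k/r-1):r\in\hat{\mathcal R}_k\big\}\lesssim\alpha\sqrt{H/m}+H/m\lesssim(d+1)^2\alpha\beta.$$

Let $W_i$ be any uniformly bounded function of observation $i$. The contraction inequality [14, Theorem 4.12] states that coordinatewise $\ell$-Lipschitz maps fixing zero increase a Rademacher average by a factor of at most $2\ell$. Apply it to $x\mapsto W_i\psi_d(x)$ and then use Lemma 1(ii). With probability at least $1-N^{-10}$,
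$$\sup_{g\in\psi_d(\mathcal U)}\Big|\frac1m\sum_i\{W_ig(V_i)-EW_ig(V_i)\}\Big|\lesssim s_d. \tag{9}$$

**Step 3: one round.** Condition also on the earlier rounds, and define
$$f_d^*=f_{d+1}+B^{-2}w(\tau-f_{d+1}).$$
Since $B^{-2}w\in[B^{-4},1]$, this function takes values in $[-B,B]$. By (2),
$$Ec_d(g)=Q[gf_d^*]+\frac1{B^2K}\sum_kQ[g\eta_k\hat r_kb_k/r_k].$$
The last term is $O(\rho^d\alpha\beta)$. By (9), with probability at least $1-2N^{-10}$,
$$\sup_{g\in\psi_d(\mathcal U)}|c_d(g)-Q[gf_d^*]|\lesssim s_d.$$

On this event, apply (9) to the observations used for the projection. For large $\kappa_2$, it shows that $f_d^*$ is admissible. Since $\|g\|\lesssim\rho^d\alpha$, so is any fixed $[-B,B]$-valued function within distance $C\beta$ of $f_d^*$. For each fixed $g\in\psi_d(\mathcal U)$, (6) now gives
$$E|Q[g(f_d-f_d^*)]|\lesssim s_d+N^{-10}. \tag{10}$$

By convexity, $(f_d^*-\hat\tau)^2\le\rho(f_{d+1}-\hat\tau)^2+(\tau-\hat\tau)^2$. Applying (5) and averaging over the earlier rounds,
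$$E\|f_d-\hat\tau\|^2\le\rho\,E\|f_{d+1}-\hat\tau\|^2+\|\tau-\hat\tau\|^2+CN^{-10}.$$
Summing the geometric series yields
$$E\|f_d-\tau\|^2\lesssim(\varepsilon_\tau+\beta)^2\qquad(0\le d\le L). \tag{11}$$

**Step 4: proof of (a).** By (2), the conditional bias for this arm is
$$Q[(\tilde w-1)(\tau-f_0)]+\frac1K\sum_kQ[\eta_k\tilde r_kb_k/r_k].$$
The second term is $O(\gamma)$. We bound the expected absolute value of the first term in two cases.

*Case 1: $\varepsilon_\tau\le\beta$.* If $\|f_{d+1}-\hat\tau\|\le\beta$, then $\|f_d^*-\hat\tau\|\lesssim\beta$, so $\hat\tau$ is admissible on the event in Step 3. By (5), the conditional expectation of $\|f_d-\hat\tau\|^2$ is then $O(N^{-10})$. Markov's inequality gives $\|f_d-\hat\tau\|\le\beta$ except with probability $O(N^{-9})$.

Induction from $f_L=\hat\tau$ shows that $E\|f_0-\hat\tau\|^2\lesssim LN^{-9}\lesssim N^{-8}$. We may therefore replace $f_0$ by $\hat\tau$.

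Put $g=\tau^\circ-\hat\tau$, so that $\|g\|\lesssim\beta$, and decompose
$$\tau-\hat\tau=(\tau-\tau^\circ)+(g-[g])+[g].$$
By (8), the first piece contributes at most $C\varepsilon_\tau(\varepsilon_r+\alpha)$. The second contributes at most
$$CQ|g-[g]|\le C(\alpha/\beta)\|g\|^2\lesssim\alpha\beta.$$
For the third, use $\tilde w-1=K^{-1}\sum_k\eta_k(\tilde r_k/r_k-1)$. Since $\tau^\circ\in\hat{\mathcal T}$, we have $\eta_k\cdot[g]\in\mathcal G_k$, and (7) bounds its contribution by $C\alpha\beta$. The total is $O(\alpha\beta+\varepsilon_r\varepsilon_\tau)$.

*Case 2: $\varepsilon_\tau>\beta$.* Let $r_k'=r_k^\circ$ if $\varepsilon_k\le\alpha$, and $r_k'=\hat r_k$ otherwise. In both situations, $r_k'\in\hat{\mathcal R}_k$ and $\|r_k'-r_k\|\lesssim\varepsilon_k$. The corresponding $u\in\mathcal U$ satisfies $\|w-1-u\|\lesssim\varepsilon_r$. By (8), (11) and Cauchy–Schwarz, replacing $\tilde w-1$ by $u$ costs $O(\varepsilon_r\varepsilon_\tau+N^{-5})$.

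It remains to bound $A_0$, where $A_d=E|Q[\psi_d(u)(\tau-f_d)]|$. We have the identities
$$\tau-f_d^*=(1-B^{-2}w)(\tau-f_{d+1}),$$
$$\psi_d(u)(1-B^{-2}w)=\psi_{d+1}(u)-B^{-2}\psi_d(u)(w-1-u).$$
Together with (10), (11) and $\|\psi_d(u)\|_\infty\lesssim\rho^d$, these give
$$A_d\le A_{d+1}+C(s_d+\rho^d\varepsilon_r\varepsilon_\tau+N^{-10}).$$
Finally, $A_L\lesssim\rho^L\alpha\le\alpha\beta$ and $\sum_ds_d\lesssim\alpha\beta$. Hence $A_0\lesssim\alpha\beta+\varepsilon_r\varepsilon_\tau$.

Summing over arms proves the bias bound. The conditional variance of (4) is $O(1/N)$, which completes (a).

**Step 5: proof of (b).** Condition on all training data. Then $\hat\Delta_G-\bar\Delta_G$ is a sum of independent centered variables bounded by $C/N$. Let $s^2$ be its variance.

Given $X$ and $A=1$, the score $\varphi_{1,k}-\varphi_{0,k}$ is affine in $Y$ with slope at least $\eta_{1,k}/B$. Since $K^{-1}\sum_k\eta_{1,k}^2\ge1$, (R1) gives $s^2\asymp1/N$. The Berry–Esseen error is therefore $O(N^{-1/2})$.

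The estimator $\hat s^2$ is conditionally unbiased, and $\operatorname{Var}(N\hat s^2)\lesssim1/N$. Hence $|\hat s/s-1|\le N^{-1/3}$ except with probability $O(N^{-1/3})$. The conditional Kolmogorov distance in (b) is thus at most
$$C\big(N^{-1/3}+\sqrt N\,|\bar\Delta_G-\Delta_T|\big).$$
Take expectations and apply (a).

**Step 6: proof of (c).** First compute the oracle on the evaluation sample. Its bias is $O(\mathrm{Rem})$, so its difference from (4) has conditional mean $O_p(\mathrm{Rem})$. By Lemma 2, (7) and (11), the expected conditional variance of this difference is at most
$$\frac CN\sum_a(\varepsilon_r+\varepsilon_\tau^2+\alpha^2).$$
This is $o(1/N)$, since $\sqrt n\,\alpha^2\le\sqrt N\alpha\beta\to0$. As $\lambda\to0$, restoring the training observations changes the oracle by $o_p(N^{-1/2})$. ∎

### A.3 Proofs of the Corollaries

Corollary 1 follows from Theorem 2, because $\gamma=\varepsilon_r\varepsilon_\tau=0$ in each arm.

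For Corollary 2, let $\Sigma$ be the covariance matrix of $(\hat\Delta_T,\hat\Delta_G)$ given the training data. Target outcomes in the evaluation sample enter only the first estimator, and source outcomes enter only the second. Conditioning on covariates and treatments shows that the eigenvalues of $N\Sigma$ are bounded away from zero. They are also bounded above. The sample covariance estimate satisfies $N(\hat\Sigma-\Sigma)=o_p(1)$.

The optimal coefficient of $\hat\Delta_G-\hat\Delta_T$ is therefore bounded and is estimated with error $o_p(1)$. Since $\hat\Delta_G-\hat\Delta_T=O_p(N^{-1/2})$, this error is negligible. The argument of Step 5 gives normality, with variance
$$\Sigma_{TT}-\frac{(\Sigma_{TT}-\Sigma_{TG})^2}{\Sigma_{TT}-2\Sigma_{TG}+\Sigma_{GG}}\le\min(\Sigma_{TT},\Sigma_{GG}).$$

Under the additional consistency assumptions, the target's score equals $\tau_1-\tau_0+e$ up to an $L^2$ error of $o_p(1)$, where $E(e\mid V)=0$ and $\operatorname{Var}(e)\gtrsim1$. By (11), $\tilde\tau_a$ is also consistent. Hence $\Sigma_{TT}-\Sigma_{TG}\gtrsim1/N$ with probability tending to one, which gives the strict reduction. ∎

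### A.4 Proof of Theorem 1

Under the null law, $V$ is uniform on $[0,1]$ at every site, $A$ is a fair coin, $Y$ is a fair sign, and these variables are independent. Then $\Delta_T=0$. Put
$$M=J-1,\qquad x^2=\frac{\log M}{16Bn}\le\frac1{16}.$$
Let $\phi_1,\dots,\phi_M$ be distinct Rademacher functions. Under alternative $j$, the target law is unchanged, and every source observation has likelihood ratio
$$1+x\phi_j(V)(2A-1+AY). \tag{12}$$
Then
$$\pi_{1,k}=\frac{1+x\phi_j}2,\qquad \tau_1=\frac{x\phi_j}{1+x\phi_j},\qquad \tau_0=0,\qquad \Delta_T=-\frac{x^2}{1-x^2}.$$
Let each class consist of the corresponding null function and its $M$ alternatives. All these laws belong to $\mathcal M$.

The null inner product of the ratios (12) for $j$ and $j'$ is $1+\tfrac32x^21\{j=j'\}$. For the data of a single source, the uniform mixture over $j$ therefore satisfies
$$\chi^2\le M^{-1}\exp(\tfrac32Bnx^2)\le M^{-3/4}\lesssim N^{-9/4}. \tag{13}$$
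Conditionally on the target sample, the mean of each bounded $\hat\Delta_k$ differs between the null and the mixture by $O(N^{-9/8})$. The same is true of $\sum_kv_k\hat\Delta_k$. The estimands differ by at least $x^2\asymp(\log J)/n$, which is of larger order. Thus the null or some alternative has bias $\gtrsim x^2$. ∎

### A.5 Proof of Theorem 3

**Upper bounds.** Apply Theorem 2 with $\lambda$ bounded away from zero, $H=1+\log(JN)$ and $\beta=\alpha/\sqrt K$. If $\log K\le\sqrt n$, then $(1+\log N)/(n\sqrt K)\lesssim N^{-1/2}$. This gives the upper bound in (a). Corollary 1 gives sufficiency in (b).

**Lower bound in (a).** Compare the null of A.4 with the law that has the same weights and $\tau_1\equiv c/\sqrt N$. Le Cam's two-point bound gives the term $N^{-1/2}$. This suffices when $J<N^3$.

Now let $N^3\le J\le e^n$. Keep the null law, $M$ and $x$ from A.4, and set $y=x/\sqrt K$. Take distinct Rademacher functions $\phi_{k,j}$ for $k\le K$ and $j\le M$. For $\mathbf j\in\{1,\dots,M\}^K$, write $\phi_k=\phi_{k,j_k}$ and define
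$$F=\frac12\sin\Big(y\sum_l\phi_l\Big),\qquad \theta=xQ[\phi_kF]=\frac x2\sin y\,(\cos y)^{K-1}.$$
The number $\theta$ does not depend on $k$ or $\mathbf j$. Since $Ky^2\le1/16$,
$$\theta\asymp xy\asymp\frac{\log J}{n\sqrt K}.$$

Under alternative $\mathbf j$, keep the covariate laws uniform and $Y\in\{-1,1\}$, and set
$$\pi_{1,k}=\frac{1+x\phi_k}2,\qquad \tau_1=F-\theta,\qquad \tau_0=0.$$
Then $\Delta_T=-\theta$. Let $\mathcal R_k$ consist of the null weight and the $M$ possible weights at source $k$, and let $\mathcal T=\{0\}$. All these laws belong to $\mathcal M$.

Put $G_k=(1+x\phi_k)(F-\theta)$. The choice of $\theta$ gives $QG_k=0$. For two indices $\mathbf j,\mathbf j'$, let $S=\{l:j_l=j_l'\}$. The null inner product of their likelihood ratios for one observation from source $k$ is
$$1+x^21\{k\in S\}+\tfrac12Q[G_kG_k'].$$

Given the signs indexed by $S$, the variables $G_k$ and $G_k'$ are independent and identically distributed. Hence $Q[G_kG_k']$ is the variance of the conditional mean of $G_k$ given these signs. Flipping $\phi_l$ changes $G_k$ by at most $2(y+x1\{l=k\})$. The Efron–Stein inequality therefore gives
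$$0\le Q[G_kG_k']\le2|S|y^2+2x^21\{k\in S\}.$$

Multiplying over all observations, the inner product of the full likelihood ratios is at most
$$\exp\{Bn|S|(2x^2+Ky^2)\}\le M^{|S|/4}.$$
For independent uniform indices, $|S|$ is binomial with parameters $K$ and $1/M$. The uniform mixture therefore satisfies
$$\chi^2\le(1+M^{-3/4})^K-1=o(1).$$
Le Cam's bound for a mixture gives risk $\gtrsim\theta$. The law $Q$ is the same throughout, so knowing it does not help.

**Necessity in (b).** Suppose that $\log J\ge c\sqrt n$ along a subsequence. Replace $J$ by $\min(J,\lfloor e^n\rfloor)$, which eventually exceeds $N^3$. The preceding construction has $\theta\ge c'/\sqrt N$ and vanishing total variation distance.

For a root-$N$ Wald procedure, both $P_0(\hat\Delta\le0)$ and $P_0(\hat\Delta\le-\theta)$ would then tend to $1/2$. However, for every fixed $z>0$,
$$P_0(-\theta<\hat\Delta\le0)\ge P_0(-c'/z<\hat\Delta/\hat s\le0)-P_0(\sqrt N\hat s>z)\ge\Phi(c'/z)-\frac12-\frac C{z^2}-o(1).$$
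The limit on the right is positive for large $z$, a contradiction.

**Proof of (c).** Let $X=(V,X')$, where $X'$ is uniform on $[0,1]$ and independent of $V$. At source $k$, use (12) with $\phi_{j_k}(X')$ in place of $\phi_j(V)$, drawing the indices independently and uniformly.

At every source, $\zeta_k=1$, $\tau_0=0$ and $\tau_1\equiv-x^2/(1-x^2)$, so (1) holds. Including the null, each nuisance function ranges over at most $J$ possibilities. The mixture factorizes over sources, so (13) gives
$$\chi^2\le(1+M^{-3/4})^K-1=o(1)$$
for the pooled data. Le Cam's bound yields risk $\gtrsim x^2\asymp(\log J)/n$. ∎
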